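# A Fully Streaming Algorithm for Bilevel Optimization without Outer Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Single loop bilevel algorithms store an outer variable, an inner variable and a vector that replaces the Hessian inverse. We show that the outer variable can be removed when every training example has its own hyper-parameter, as in hyper data-cleaning. The hyper-parameter may range over an arbitrary set, including a discrete one. Our algorithm reads an example, decides on it, trains on it and forgets it. Its whole state is four vectors of the size of the model. Deciding by the hyper-gradient can be unstable for every ratio of step sizes, and we repair this with a look-ahead correction. The squared stationarity gap then decays at the optimal rate $O(1/\sqrt K)$, with constants independent of the number of examples and of the dimension. If the data contain a clean component of any positive proportion, the last iterate converges to the global optimum at rate $O(1/K)$. For finitely many actions and smooth noise, a second algorithm reaches gap $\epsilon$ with $O(\epsilon^{-3})$ samples while storing $O(\log\log(1/\epsilon))$ vectors.

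## 1 Introduction

We study bilevel problems in which the outer variable holds one decision for every training example. The inner problem trains a model under these decisions, and the outer problem evaluates it on validation data. Hyper data-cleaning, a standard benchmark of bilevel optimization, has this form. So do label correction and data selection.

Li, Gu and Huang (2022) observed that earlier single loop methods hid a loop inside the hyper-gradient evaluation. Their algorithm FSLA replaces that loop by a tracked state $v_k$. On hyper data-cleaning, one more loop remains: the loop over the training set. With $N$ examples, FSLA stores $N$ weights and improves a weight only after visiting its example. It cannot run on a stream in which each example appears once.

The state $v_k$ suggests a way out. Together with the model, it determines the hyper-gradient of any example, including an unseen one. We could therefore compute each decision when it is needed and store none. However, this amounts to an infinite outer learning rate, while single loop analyses need the outer variable to move slowly. The obstacle is real, since the resulting dynamics can be unstable on a convex quadratic problem. We show how to stabilize them with two additional vectors. Our contributions are:

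1. We propose a fully single loop algorithm with no outer variable and no outer learning rate. It uses $O(d)$ memory for a model of dimension $d$, and needs no differentiability in the hyper-parameters.
2. We prove that it reaches stationarity gap $\epsilon$ with $O(\epsilon^{-4})$ samples, and that no algorithm does better under bounded variance, whatever its memory. For finitely many actions and smooth noise, we obtain $O(\epsilon^{-3})$ samples with $O(d\log\log(1/\epsilon))$ memory.
3. We prove that the uncorrected hyper-gradient rule can be unstable, and that the corrected rule solves hyper data-cleaning globally at rate $O(1/K)$ for any corruption level below one.

**Organization:** Section 2 reviews related work. Section 3 formulates the problem, Section 4 presents the algorithm and Section 5 analyzes it. Section 6 gives two applications and Section 7 concludes. All proofs are in the appendices.

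**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_M^2=\langle x,Mx\rangle$, and $\Pi_Z$ is the Euclidean projection onto $Z$. $E_k$ conditions on all samples drawn before iteration $k$. $C$ denotes constants that depend only on $L,\mu,\sigma$ from Section 5 and may change between lines. Memory is counted in real numbers, excluding the current example. Our $\epsilon$ bounds an unsquared gap, so our $\epsilon^{-4}$ is the rate written $\epsilon^{-2}$ by Li, Gu and Huang.

## 2 Related Works

Tracking the solution of the linear system, as in FSLA, is also the basis of AmIGO (Arbel and Mairal 2022) and SOBA (Dagréou et al. 2022). Later methods match the single-level complexity: $\epsilon^{-4}$ under bounded variance (Chen, Xiao and Balasubramanian 2024) and $\epsilon^{-3}$ with variance reduction (Chu et al. 2024). Recent work treats first-order oracles (Gu, Wu and Yang 2026; Pan and Yang 2026). All of these methods store the outer variable.

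In data selection, the per-example hyper-gradient is the influence score (Koh and Liang 2017). Borsos, Mutný and Krause (2020) use it to build a stored subset greedily. Ivanova and Ablin (2023) show that fast weight updates can give degenerate sparse weights. Online methods select by gradient alignment (Ren et al. 2018; Wang et al. 2026), which targets the next training step. Other methods avoid per-example weights by fitting a parametric weighting map (Shu et al. 2019; Driss et al. 2026), and so optimize only within that family. We know of no published algorithm that reaches stationarity against all per-example decisions with $O(d)$ memory.

Our proofs use several existing ideas. The merit function is an exact augmented Lagrangian in the sense of Di Pillo and Grippo (1979), used for one-shot optimization by Hamdi and Griewank (2011). Responding greedily to a running average is classical in opportunistic scheduling (Stolyar 2005). The closest analysis is that of Wei and Neely (2018), whose nonconvex objective is an explicit function of the average action. Here the effect of an action depends on a model that is itself being trained on the actions. We also use mixtures of greedy policies (Kakade and Langford 2002) and recursive variance reduction (Fang et al. 2018). Our lower bound is a reduction to Arjevani et al. (2023).

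## 3 A General Formulation of Per-Example Hyper-Parameters

Training examples $\xi$ follow a distribution $\mathcal D$, which may be uniform on a finite set. Each example receives an action $a\in\mathcal A$. A *policy* $\pi$ is any conditional distribution of $a$ given $\xi$, and $E_\pi$ averages over both. We consider

$$\min_\pi\ f(\pi):=F(\omega_\pi)+E_\pi[c(a;\xi)]\quad\text{s.t.}\quad \omega_\pi=\arg\min_{\omega\in\mathbb R^d}G(\pi,\omega),\tag{1}$$

where $G(\pi,\omega)=E_\pi[g(a,\omega;\xi)]$ and $c$ is an optional price. Write $f^*=\inf_\pi f(\pi)$. For a loss $l$, this covers:

1. Hyper data-cleaning, with $\mathcal A=\{0,1\}$ and $g=a\,l(\omega;\xi)+\frac\mu2\|\omega\|^2$. The weight of $\xi$ is $\pi(1|\xi)$.
2. Label correction and data augmentation, where $a$ is a label or a transformation.
3. Selection with a hard budget, where $\xi$ is a mini-batch and $a$ is a subset of prescribed size.

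We collect the two inner states of FSLA in $z=(\omega,v)$ and define

$$\ell(a,z;\xi)=c(a;\xi)-\langle\partial_\omega g(a,\omega;\xi),v\rangle,\qquad \mathcal L(\pi,z)=F(\omega)+E_\pi[\ell(a,z;\xi)].$$

The symbol $\nabla\ell$ always means the gradient in $z$. The residual is

$$R(\pi,z)=\nabla_z\mathcal L(\pi,z)=\big(\nabla F(\omega)-\partial_{\omega^2}G(\pi,\omega)v,\ -\partial_\omega G(\pi,\omega)\big).$$

Both $\mathcal L$ and $R$ are affine in $\pi$. The unique zero of $R(\pi,\cdot)$ is $z_\pi=(\omega_\pi,v_\pi)$, where $v_\pi=\partial_{\omega^2}G(\pi,\omega_\pi)^{-1}\nabla F(\omega_\pi)$.

We measure stationarity by the Frank–Wolfe gap

$$\mathrm{Gap}(\pi)=\sup_{\pi'}\Big(-\tfrac{d}{dt}f\big((1-t)\pi+t\pi'\big)\Big|_{t=0^+}\Big).$$

**Proposition 1.** *Under Assumptions A and B of Section 5,*
$$\mathrm{Gap}(\pi)=\mathcal L(\pi,z_\pi)-\inf_{\pi'}\mathcal L(\pi',z_\pi).\tag{2}$$
*If the total variation distance between $\pi(\cdot|\xi)$ and $\pi'(\cdot|\xi)$ has mean $\delta$, then*
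$$f(\pi')\ge f(\pi)-\mathrm{Gap}(\pi)-C\delta^2,\qquad|\mathrm{Gap}(\pi')-\mathrm{Gap}(\pi)|\le C\delta.$$

Thus $\ell(a,z_\pi;\xi)$ is the hyper-gradient of action $a$ on example $\xi$. Zero gap means that almost every example receives an action minimizing it over all of $\mathcal A$.

The Euclidean gradient norm is too weak a criterion here. With $N$ weights, every partial derivative is $O(1/N)$, so $\|\nabla f\|^2=O(1/N)$ at every point. A bound $\|\nabla f\|^2\le C/\sqrt K$ therefore says nothing until $K$ is of order $N^2$. Moreover, by Proposition 1, a method that changes only the weights of visited examples needs $\Omega(N)$ samples to reduce the gap by a constant.

## 4 New Look-Ahead Streaming Algorithm (LASA)

Let $J(x,y)=(y,x)$. For a fixed policy, the updates of $\omega$ and $v$ in FSLA are a stochastic version of $z\leftarrow z+\tau JR(\pi,z)$.

The obvious way to drop the outer variable is to choose the action minimizing $\ell(a,z_k;\xi_k)$. This ignores recent decisions that have not yet reached $z_k$, and it can overshoot (Section 6.1). We therefore keep a moving average $m_k$ of the residual and minimize the linearization of $\ell$ at the look-ahead point $z_k+Mm_k$. Here $M=\mathrm{diag}(M_1I,M_2I)$ for two constants $M_1,M_2$.

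The state is kept in
$$Z=\{\|\omega\|\le\rho\}\times\{\|v\|\le L(1+\rho)/\mu\},\qquad\rho=L/\mu,$$
which contains every $z_\pi$.

> **Algorithm 1: LASA**
>
> **Input:** constants $M_1,M_2,c_\tau$ and steps $\eta_k\in(0,1]$. Set $z_0=m_0=0$ and $\tau_k=c_\tau\eta_k$.
>
> **For** $k=0,\dots,K-1$:
> 1. Draw a training example $\xi_k$ and a validation sample $\zeta_k$.
> 2. $a_k\leftarrow\arg\min_{a\in\mathcal A}\ \ell(a,z_k;\xi_k)+\langle\nabla\ell(a,z_k;\xi_k),Mm_k\rangle$
> 3. $m_{k+1}\leftarrow(1-\eta_k)m_k+\eta_k\big[(\nabla F(\omega_k;\zeta_k),0)+\nabla\ell(a_k,z_k;\xi_k)\big]$
> 4. $z_{k+1}\leftarrow\Pi_Z(z_k+\tau_kJm_k)$

The model $\omega_k$ is trained by projected momentum SGD on the processed stream. For hyper data-cleaning with $c=0$, write $m_k=(m_k',m_k'')$. Line 2 keeps the example when

$$\langle\nabla l(\omega_k;\xi_k),\,v_k+M_2m_k''\rangle+M_1\langle\nabla^2l(\omega_k;\xi_k)v_k,\,m_k'\rangle>0.$$

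This takes one gradient and one Hessian-vector product.

Let $\varphi_k$ be the policy defined by Line 2. The decisions behind the current model are summarized by
$$\pi_0=\varphi_0,\qquad\pi_{k+1}=(1-\eta_k)\pi_k+\eta_k\varphi_k.$$
The algorithm never stores $\pi_k$. Corollary 4.1 produces a stored policy when one is wanted.

## 5 Theoretical Analysis

All functions are assumed measurable.

**Assumption A (Outer Function).** $F$ is possibly nonconvex, $\nabla F$ is $L$-Lipschitz, $\|\nabla F(0)\|\le L$ and $|c|\le L$.

**Assumption B (Inner Function).** Each $g(a,\cdot;\xi)$ is twice differentiable, with $\|\partial_\omega g(a,0;\xi)\|\le L$. Its Hessian has norm at most $L$ and is $L$-Lipschitz in $\omega$. For every policy, $G(\pi,\cdot)$ is $\mu$-strongly convex.

**Assumption C (Oracle).** Samples are independent, and $\nabla F(\omega;\zeta)$ is unbiased with variance at most $\sigma^2$. A measurable minimizer in Line 2 is available, as it always is for finite $\mathcal A$.

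The rule $\varphi_k$ is discontinuous in the state and can change completely in one iteration. The usual argument, which tracks a slowly moving solution, does not apply to it. We work instead with a merit function $Q$ and its linearization $S$:

$$Q(\pi,z)=\mathcal L(\pi,z)+\tfrac12\|R(\pi,z)\|_M^2,\qquad S(\pi,z,m)=\mathcal L(\pi,z)+\langle R(\pi,z),Mm\rangle.$$

They are related by
$$Q(\pi,z)=S(\pi,z,m)-\tfrac12\|m\|_M^2+\tfrac12\|R(\pi,z)-m\|_M^2.\tag{3}$$

Line 2 minimizes $S(\cdot,z_k,m_k)$ over all policies. We define the look-ahead gap $\gamma(\pi,z,m)=S(\pi,z,m)-\inf_{\pi'}S(\pi',z,m)$.

**Lemma 2.** *There are constants $L_1,M_1,M_2\ge1$ such that the following hold for every policy $\pi$, every $z\in Z$ and every $m$, with $R=R(\pi,z)$.*

*(a) $\|z-z_\pi\|\le C\|R\|$ and $|\mathcal L(\pi,z)-f(\pi)|\le\frac18\|R\|_M^2$. In particular, $Q(\pi,z)\ge f(\pi)$.*

*(b) For $0<\tau\le1/L_1$,*
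$$Q\big(\pi,\Pi_Z(z+\tau Jm)\big)\le Q(\pi,z)-\tfrac\tau4\|m\|^2+C\tau\|m-R\|^2.$$

*(c) $\mathrm{Gap}(\pi)\le\gamma(\pi,z,m)+C(\|R\|+\|m\|)$.*

*(d) For $t\in[0,1]$,*
$$\inf_{\pi'}Q\big((1-t)\pi+t\pi',z\big)\le Q(\pi,z)-t\,\mathrm{Gap}(\pi)+Ct(\|R\|+t).$$

We now eliminate the policy by setting $U(z)=\inf_\pi Q(\pi,z)$. Along the run, define
$$e_k=m_k-R(\pi_k,z_k),\qquad\gamma_k=\gamma(\pi_k,z_k,m_k),\qquad V_k=\mathcal L(\pi_k,z_k)+\tfrac12\|m_k\|_M^2.$$

**Lemma 3.** *There is a constant $C_1\ge1$, independent of $c_\tau$, such that for $c_\tau\le1/L_1$,*
$$U(z_{k+1})\le U(z_k)-\tfrac{\tau_k}4\|m_k\|^2+C_1\tau_k(\gamma_k+\|e_k\|^2),\tag{4}$$
$$E_kV_{k+1}\le V_k-\eta_k\gamma_k+C_1\big(\tau_k\|m_k\|^2+\tfrac{\eta_k}{c_\tau}\|e_k\|^2+\eta_k^2\big),\tag{5}$$
$$E_k\|e_{k+1}\|^2\le(1-\eta_k)\|e_k\|^2+C_1\big(c_\tau\tau_k\|m_k\|^2+\eta_k^2\big).\tag{6}$$

Inequality (4) is the key step. By (3), every policy at least as good as $\pi_k$ at $z_k$ has residual close to $m_k$. One update of $z$ therefore decreases $Q$ for all these policies at once, so we need not remember which one we are using.

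We combine the three inequalities in the potential function
$$\Phi_k=U(z_k)-f^*+D_1(V_k-f^*)+D_2\|e_k\|^2$$
with suitable constants $D_1,D_2$.

**Theorem 4.** *Under Assumptions A, B and C, there are $M_1,M_2,c_\tau$, depending only on $L,\mu,\sigma$, such that LASA with $\eta_k=K^{-1/2}$ satisfies*
$$\frac1K\sum_{k=0}^{K-1}E\Big[\mathrm{Gap}(\pi_k)^2+\|\omega_k-\omega_{\pi_k}\|^2\Big]\le\frac C{\sqrt K}.$$

The second term says that the model trained online is close to the model retrained from scratch under $\pi_k$. Nothing in the bound depends on $N$, $d$ or the size of $\mathcal A$.

For finite $\mathcal A$, let $\Gamma=1+\ln|\mathcal A|$. A *softmax rule* is a policy
$$\pi(a|\xi)\propto\exp\big(-[\ell(a,z;\xi)+\langle\nabla\ell(a,z;\xi),Mu\rangle]/\nu\big).$$
It is described by the $4d+1$ numbers $(z,u,\nu)$.

**Corollary 4.1.** *For finite $\mathcal A$, one can compute a single softmax rule $\hat\pi$ with $E\,\mathrm{Gap}(\hat\pi)\le\epsilon$, using $O(\Gamma\epsilon^{-4})$ samples and $O(d)$ memory.*

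More memory cannot improve the rate of Theorem 4.

**Theorem 5.** *There are absolute constants $L,\mu,\sigma,c_0>0$ with the following property. For all small $\epsilon$, every randomized algorithm using at most $c_0\epsilon^{-4}$ oracle calls returns a policy with expected gap above $\epsilon$ on some instance satisfying Assumptions A, B and C.*

Variance reduction requires evaluating past policies at new states, which seems to require storing a long history. The next result shows that a doubly logarithmic number of rules suffices.

**Theorem 6.** *In addition to Assumptions A, B and C, suppose that $\mathcal A$ is finite, that a sample can be evaluated at several points, and that*
$$E\|\nabla F(\omega;\zeta)-\nabla F(\omega';\zeta)\|^2\le L^2\|\omega-\omega'\|^2.$$
*Then a one-pass algorithm returns a mixture of softmax rules with expected gap at most $\epsilon$, using $O(\Gamma\epsilon^{-3})$ samples and $O(d\log\log(1/\epsilon))$ memory.*

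## 6 Applications

### 6.1 Synthetic Example: Quadratic Objective

Without the correction, the mean dynamics of FSLA with an infinitely fast outer variable are
$$a\in\arg\min_{a'}\ell(a',z),\qquad\dot\omega=-\partial_\omega g(a,\omega),\qquad\dot v=\beta\big(\nabla F(\omega)-\partial_{\omega^2}g(a,\omega)v\big),\tag{7}$$
where $\beta$ is the ratio of the two step sizes. Take a single example, $\mathcal A=[-1,1]$, and
$$g=\tfrac12\omega^\top H\omega-a\langle x,\omega\rangle,\qquad F=\tfrac12\langle y,\omega\rangle^2,\qquad c=\tfrac{a^2}{2A},$$
with $H=\mathrm{diag}(1,2)$, $x=(1,1)$ and $y=(-2,3)$. Then $f$ is convex, and its only stationary policy is $a\equiv0$, for which $z_\pi=0$.

**Proposition 7.** *For sufficiently large $A$, the equilibrium $z=0$ of (7) is linearly unstable for every $\beta>0$.*

No tuning of the step sizes stabilizes (7) here, while Theorem 4 applies.

### 6.2 Hyper Data-cleaning

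Let $\mathcal D=p\,\mathcal D_{\rm clean}+(1-p)\,\mathcal D_{\rm bad}$ with $p>0$. The corrupted part is arbitrary, subject to Assumption B. Let $l$ be convex and let $F=E_{\rm clean}[l]+\frac{\mu}{2p}\|\omega\|^2$. The unknown policy that keeps $\xi$ with probability $p\,\frac{d\mathcal D_{\rm clean}}{d\mathcal D}(\xi)$ has inner objective exactly $pF$. This motivates the following assumption, in which $\delta$ allows for finite data sets.

**Assumption D (Clean Component).** $c=0$ and $F$ is $\mu$-strongly convex. For some policy $\pi^\circ$, some $p\in(0,1]$ and all $\|\omega\|\le\rho$,
$$\|\partial_\omega G(\pi^\circ,\omega)-p\nabla F(\omega)\|\le\delta.$$

**Theorem 8.** *Under Assumptions A to D, there are $k_0$ and $C_p$, depending only on $L,\mu,\sigma,p$, such that LASA with $\eta_k=k_0/(k+k_0)$ satisfies, for every $K\ge1$,*
$$E[f(\pi_K)-\min F]+E[F(\omega_K)-\min F]\le C_p\Big(\frac1K+\delta^2\Big).$$

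Since $f^*\ge\min F$, this is a global guarantee, although $f$ need not be convex. It concerns the optimization problem (1). It does not assert that the corrupted examples are identified, or that fewer validation samples are used than by training on them directly.

## 7 Conclusion

When hyper-parameters are attached to training examples, the inner states of a single loop algorithm and their momenta are enough to solve the bilevel problem. The outer variable need not be stored, and under bounded variance this costs nothing in the rate. Like the analysis of FSLA, ours needs a strongly convex inner problem. We have not optimized the dependence on $L/\mu$. Whether $O(\epsilon^{-3})$ samples are possible with $O(d)$ memory remains open.

## Appendix A: Preliminary Results

By Assumptions A and B, there is $L_1\ge\max\{1,L\}$, depending only on $L$ and $\mu$, such that on $Z$, for all $a,\xi,\pi$:

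- $|\ell|$, $\|\nabla\ell\|$ and $\|R\|$ are at most $L_1$;
- $\nabla\ell$ and $R$ are $L_1$-Lipschitz in $z$.

Also $f(\pi)-f^*\le C$ for every $\pi$. We set
$$C_0=\frac2\mu+\frac{L_1}{\mu^2},\qquad\theta=\frac{2L_1^2}{\mu^2},\qquad M_1=\max\Big\{1,\frac{12}\mu,4L_1C_0^2\Big\},\qquad M_2=\theta M_1.$$
Since $\mu\le L$, we have $\theta\ge1$. Write $R=(r,s)$ for the two blocks of the residual.

**Proof of Lemma 2(a).** Strong convexity gives $\|\omega-\omega_\pi\|\le\|s\|/\mu$. The first block of $R(\pi,(\omega_\pi,v))$ equals $-\partial_{\omega^2}G(\pi,\omega_\pi)(v-v_\pi)$. Hence $\mu\|v-v_\pi\|\le\|r\|+L_1\|s\|/\mu$, and so $\|z-z_\pi\|\le C_0\|R\|$.

At $z_\pi$, the function $\mathcal L(\pi,\cdot)$ has value $f(\pi)$ and zero gradient. Therefore
$$|\mathcal L(\pi,z)-f(\pi)|\le\tfrac12L_1C_0^2\|R\|^2\le\tfrac18\|R\|_M^2.\qquad\square$$

**Proof of Proposition 1.** We have $\|R(\pi',z_\pi)\|\le2L_1\delta$. Part (a), applied to $\pi'$ at $z_\pi$, gives
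$$|f(\pi')-\mathcal L(\pi',z_\pi)|\le C\delta^2,\qquad\|z_{\pi'}-z_\pi\|\le C\delta.$$
Apply the first bound to $(1-t)\pi+t\pi'$, for which $\delta\le t$. Since $\mathcal L$ is affine in the policy, this gives (2). The same bound then gives the inequality for $f(\pi')$. The right side of (2) changes by at most $2L_1\delta$ when the policy changes, and by at most $2L_1\|z_{\pi'}-z_\pi\|$ when the point changes. This proves the last claim. $\square$

**Proof of Lemma 2(b).** Consider first the exact step $z^+=(\omega+\tau s,v+\tau r)$. Every average $H$ of Hessians of $G(\pi,\cdot)$ satisfies $\|I-\tau H\|\le1-\tau\mu$. For two such matrices $H,H'$,
$$\omega^+=(I-\tau H)\omega-\tau\partial_\omega G(\pi,0),\qquad v^+=(I-\tau H')v+\tau\nabla F(\omega).$$
Hence $z^+\in Z$.

Let $R^+=(r^+,s^+)=R(\pi,z^+)$. The same contraction gives $\|s^+\|\le(1-\tau\mu)\|s\|$. Moving $v$ first and then $\omega$ gives $\|r^+\|\le(1-\tau\mu)\|r\|+\tau L_1\|s\|$. By convexity of the square,
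$$\|r^+\|^2\le(1-\tau\mu)\|r\|^2+\tfrac{\tau\mu\theta}2\|s\|^2.$$
Thus $\|R^+\|_M^2\le(1-\tau\mu/2)\|R\|_M^2$. Since $M_1\ge12/\mu$, the term $\frac12\|R\|_M^2$ drops by at least $3\tau\|R\|^2$. By smoothness, $\mathcal L$ rises by at most $2\tau\|R\|^2$. So $Q(\pi,z^+)\le Q(\pi,z)-\tau\|R\|^2$.

Now let $z'=\Pi_Z(z+\tau Jm)$ and $b=\|m-R\|$. Then $\|z'-z^+\|\le\tau b$ and $\|R^+\|\le2\|R\|$. Lipschitz continuity of $R$ gives
$$Q(\pi,z')-Q(\pi,z^+)\le C(\tau b\|R\|+\tau^2b^2)\le\tfrac\tau2\|R\|^2+C\tau b^2.$$
Conclude with $\|R\|^2\ge\frac12\|m\|^2-b^2$. $\square$

**Proof of Lemma 2(c) and (d).** The gradient of $\mathcal L(\pi,\cdot)-\mathcal L(\pi',\cdot)$ has norm at most $2L_1$. Hence
$$\mathcal L(\pi,z_\pi)-\mathcal L(\pi',z_\pi)\le S(\pi,z,m)-S(\pi',z,m)+2L_1\big(\|z-z_\pi\|+M_2\|m\|\big).$$
Part (c) follows from (2) and part (a). For (d), expanding the square gives
$$Q\big((1-t)\pi+t\pi',z\big)\le Q(\pi,z)+t\big[S(\pi',z,R)-S(\pi,z,R)\big]+Ct^2.$$
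Take the infimum over $\pi'$ and apply (c) with $m=R$. $\square$

## Appendix B: Proof for Theorem 4 and Lemma 3

### B.1 Proof of Lemma 3

We drop the index on $\eta$ and $\tau$.

*Inequality (4).* Suppose $Q(\pi,z_k)\le Q(\pi_k,z_k)+\delta'$. Apply (3) to $\pi$ and to $\pi_k$, and use $S(\pi,z_k,m_k)\ge S(\pi_k,z_k,m_k)-\gamma_k$. This gives
$$\|R(\pi,z_k)-m_k\|_M^2\le2\gamma_k+\|e_k\|_M^2+2\delta'.\tag{8}$$
For every such $\pi$ with $\delta'=0$, Lemma 2(b) yields
$$U(z_{k+1})\le Q(\pi,z_{k+1})\le Q(\pi,z_k)-\tfrac\tau4\|m_k\|^2+C\tau(\gamma_k+\|e_k\|^2).$$
The infimum of $Q(\cdot,z_k)$ over these policies is $U(z_k)$, which proves (4).

*Inequality (5).* Let $\Delta_k=R(\varphi_k,z_k)-R(\pi_k,z_k)$, so that $\|\Delta_k\|\le2L_1$. Line 3 reads
$$m_{k+1}=m_k+\eta(\Delta_k-e_k+n_k),\qquad E_kn_k=0,\qquad E_k\|n_k\|^2\le C.$$
Both $z_{k+1}$ and $\pi_{k+1}$ are determined before the samples of iteration $k$ are drawn.

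We have $\|R(\pi_{k+1},z_k)\|\le\|m_k\|+\|e_k\|+2L_1\eta$ and $\|z_{k+1}-z_k\|\le\tau\|m_k\|$. Smoothness in $z$ and affinity in $\pi$ give
$$\mathcal L(\pi_{k+1},z_{k+1})\le\mathcal L(\pi_k,z_k)+\eta\big[\mathcal L(\varphi_k,z_k)-\mathcal L(\pi_k,z_k)\big]+C\tau\big(\|m_k\|^2+\|e_k\|^2+\eta^2\big).$$
Also,
$$E_k\tfrac12\|m_{k+1}\|_M^2\le\tfrac12\|m_k\|_M^2+\eta\langle\Delta_k-e_k,Mm_k\rangle+C\eta^2(1+\|e_k\|^2).$$
Since $\varphi_k$ minimizes $S(\cdot,z_k,m_k)$,
$$\mathcal L(\varphi_k,z_k)-\mathcal L(\pi_k,z_k)+\langle\Delta_k,Mm_k\rangle=-\gamma_k.$$
Add the two inequalities. Then (5) follows from $2\eta\|e_k\|\|m_k\|\le\tau\|m_k\|^2+\frac\eta{c_\tau}\|e_k\|^2$ and $c_\tau,\eta\le1$.

*Inequality (6).* Let $d_k=R(\pi_{k+1},z_{k+1})-R(\pi_{k+1},z_k)$, so that $\|d_k\|\le L_1\tau\|m_k\|$. Then $e_{k+1}=(1-\eta)e_k-d_k+\eta n_k$. Therefore
$$E_k\|e_{k+1}\|^2\le(1-\eta)\|e_k\|^2+\|d_k\|^2/\eta+C\eta^2,$$
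which gives (6). No constant above depends on $c_\tau$. $\square$

### B.2 Proof of Theorem 4

Choose
$$D_2=(C_1+1)^2+M_2,\qquad c_\tau=\min\Big\{\frac1{L_1},\frac1{16C_1D_2}\Big\},\qquad D_1=(C_1+1)c_\tau\le1.$$
Add (4), $D_1$ times (5) and $D_2$ times (6). In the resulting bound on $E_k\Phi_{k+1}-\Phi_k$:

- the coefficient of $\gamma_k$ is $C_1\tau_k-D_1\eta_k=-\tau_k$;
- the coefficient of $\|e_k\|^2$ is $C_1\tau_k+C_1(C_1+1)\eta_k-D_2\eta_k\le-\tau_k$;
- the coefficient of $\|m_k\|^2$ is $-\tau_k/4+C_1(C_1+1+D_2)c_\tau\tau_k\le-\tau_k/8$.

With $W_k=\gamma_k+\|m_k\|^2+\|e_k\|^2$, we obtain
$$E_k\Phi_{k+1}\le\Phi_k-\tfrac{\tau_k}8W_k+C\eta_k^2.\tag{9}$$

Lemma 2(a) gives $U\ge f^*$ and $V_k\ge f(\pi_k)+\frac14\|m_k\|_M^2-\frac14\|e_k\|_M^2$. It also bounds both $U(z_k)$ and $V_k$ by $f(\pi_k)+C(\|m_k\|^2+\|e_k\|^2)$. Hence
$$C^{-1}\Phi_k\le f(\pi_k)-f^*+\|m_k\|^2+\|e_k\|^2\le C\Phi_k.\tag{10}$$
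In particular, $\Phi_k\ge0$ and $\Phi_0\le C$. Summing (9) with $\eta_k=K^{-1/2}$ gives
$$\frac1K\sum_{k<K}EW_k\le\frac C{\sqrt K}.\tag{11}$$

Multiply Lemma 2(c) by $\mathrm{Gap}(\pi_k)\le2L_1$ and use Young's inequality:
$$\mathrm{Gap}(\pi_k)^2\le2L_1\gamma_k+\tfrac12\mathrm{Gap}(\pi_k)^2+C(\|m_k\|^2+\|e_k\|^2).$$
Thus $\mathrm{Gap}(\pi_k)^2\le CW_k$. Lemma 2(a) gives $\|\omega_k-\omega_{\pi_k}\|^2\le CW_k$, and (11) completes the proof. $\square$

## Appendix C: Proof for Corollary 4.1 and Theorem 6

### C.1 Replacing Part of a Mixture by One Rule

**Lemma 9.** *Let $\mathcal A$ be finite. Fix $z\in Z$, $w\in(0,1]$, $\delta>0$ and a policy $\bar\pi$. Write $[\pi]=(1-w)\bar\pi+w\pi$ and*
$$y=(\nabla F(\omega),0)+(1-w)E_{\bar\pi}[\nabla\ell(a,z;\xi)].$$
*Given any vector $\hat y$, one can use $C(1+\Gamma w^4/\delta^2)$ examples and $O(d)$ memory to compute a softmax rule $\hat\pi$ with*
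$$E\,Q([\hat\pi],z)\le\inf_\pi Q([\pi],z)+\delta+\|\hat y-y\|_M^2.$$

*Proof.* Set $\nu=\delta/(2w\Gamma)$, and let $\pi_u$ be the softmax rule with parameters $(z,u,\nu)$. Define
$$\psi(u)=\tfrac12\|u-\hat y\|_M^2+w\nu\,E_\xi\ln\sum_a\exp\big(-[\ell+\langle\nabla\ell,Mu\rangle]/\nu\big).$$
We use the inner product defined by $M$ throughout this proof. The function $\psi$ is 1-strongly convex and $(1+Cw/\nu)$-smooth, with gradient
$$\nabla\psi(u)=u-\hat y-wE_{\pi_u}[\nabla\ell].$$
Its minimizer lies in the ball of radius $wL_1\sqrt{M_2}$ around $\hat y$. On that ball, one example gives an unbiased gradient of norm at most $Cw$.

For a 1-strongly convex function with stochastic gradients bounded by $B$, $n$ steps of projected SGD with weighted averaging have expected suboptimality at most $2B^2/(n+1)$ (Lacoste-Julien, Schmidt and Bach 2012). By smoothness, the output $u$ satisfies
$$E\|\nabla\psi(u)\|_M^2\le C\Big(1+\frac{\Gamma w^2}\delta\Big)\frac{w^2}n\le\frac\delta2$$
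for the stated number $n$ of examples.

Take $\hat\pi=\pi_u$. The mean score under a softmax rule exceeds the minimum score by at most $\nu\ln|\mathcal A|$. So $S([\hat\pi],z,u)\le S([\pi],z,u)+\delta/2$ for every $\pi$. Moreover, $R([\hat\pi],z)-u=y-\hat y-\nabla\psi(u)$. By (3),
$$Q([\hat\pi],z)-Q([\pi],z)\le\tfrac\delta2+\|\nabla\psi(u)\|_M^2+\|\hat y-y\|_M^2.$$
Take the supremum over $\pi$ and then the expectation. $\square$

### C.2 Proof of Corollary 4.1

Choose $k$ uniformly from $\{0,\dots,K-1\}$ and stop LASA at iteration $k$. Estimate $\nabla F(\omega_k)$ from $K$ samples, and apply Lemma 9 with $w=1$ and $\delta=K^{-1/2}$. This costs $O(\Gamma K)$ samples.

The quantity $\delta'=Q(\hat\pi,z_k)-U(z_k)\ge0$ has mean at most $C/\sqrt K$. By (8) and (11), $E\|R(\hat\pi,z_k)\|^2\le C/\sqrt K$. The left side of Lemma 2(d) is at least $U(z_k)$, so
$$\mathrm{Gap}(\hat\pi)\le\delta'/t+C\big(\|R(\hat\pi,z_k)\|+t\big).$$
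With $t=K^{-1/4}$, we get $E\,\mathrm{Gap}(\hat\pi)\le CK^{-1/4}$. $\square$

### C.3 Proof of Theorem 6

**Parameters.** Let $\eta=2^{-q_0}$ for an integer $q_0\ge1$, and let $K=\eta^{-2}$. Define $q_{j+1}=\lfloor0.9\,q_j\rfloor$ until $q_n=0$. Then $n=O(\log\log(1/\eta))$. For $0\le j\le n$, put
$$x_j=2^{-q_j},\qquad T_j=x_j/\eta,\qquad B_j=\lceil x_j^{1.4}/\eta^2\rceil,\qquad\delta_j=\eta\,x_j^{1.1},$$
and set $x_{n+1}=1$. We have $x_{j+1}\le2x_j^{0.9}$. The $x_j$ with $j\le n$ are distinct powers of two, so $\sum_jx_j^\alpha=O(1)$ for each fixed $\alpha>0$.

**Algorithm.** We store $\pi_k=\sum_{j=0}^nw_j\pi^{(j)}$ in $n+1$ slots. Initially $z_0=0$, and slot $n$ holds the uniform rule with weight one.

Each nonempty slot keeps an estimate $y_j$ of $E_{\pi^{(j)}}[\nabla\ell(a,z_k;\xi)]$. When the slot is filled, $y_j$ is a mean over $B_j$ fresh examples. At each later iteration, we add the mean of $\nabla\ell(a,z_{k+1};\xi)-\nabla\ell(a,z_k;\xi)$ over $T_j$ fresh examples, with $a$ drawn from $\pi^{(j)}$. An estimate $y_F$ of $(\nabla F(\omega_k),0)$ is kept in the same way, on the schedule of slot $n$. Set $m_k=y_F+\sum_jw_jy_j$.

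For a constant $\tau\le1/L_1$ fixed below, iteration $k$ proceeds as follows.

1. Set $z_{k+1}=\Pi_Z(z_k+\tau Jm_k)$ and update the estimates, refreshing $y_F$ if it is due.
2. Let $j$ be the largest index such that $T_j$ divides $k+1$. Multiply the weights of the slots above $j$ by $1-\eta$, and empty all other slots.
3. Give slot $j$ the remaining weight $w$. Fill it by Lemma 9 at $z_{k+1}$, with tolerance $\delta_j$ and $\hat y=y_F+\sum_{i>j}w_iy_i$.

For $j<n$, the total weight of slots $0,\dots,j$ is zero at multiples of $T_{j+1}$ and grows by at most $\eta$ per iteration. Hence $w_j\le x_{j+1}$ for all $j$.

**Cost.** The memory is $O(nd)$. Slot $j$ is refilled at most $K/T_j$ times. Each refill costs $B_j+C(1+\Gamma x_{j+1}^4/\delta_j^2)\le C\Gamma B_j$ examples. All refills therefore cost at most
$$C\Gamma K\sum_j\Big(\frac{x_j^{0.4}}\eta+\frac1{T_j}\Big)\le\frac{C\Gamma K}\eta.$$
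Updating the estimates costs $CK\sum_jT_j\le CK/\eta$, and initialization costs $O(\eta^{-2})$. The total is $O(\Gamma\eta^{-3})$.

**Estimation error.** Let $\varepsilon_{j,k}$ be the norm of the error of $y_j$ at time $k$, taken as zero for an empty slot. Let $\mathcal M=\sum_{k<K}E\|m_k\|^2$. Between refills, the error of $y_j$ is a martingale. Its initial variance is at most $C/B_j$, and its increment at time $i$ has variance at most $C\tau^2\|m_i\|^2/T_j$. Each increment persists for at most $T_j$ iterations. Therefore
$$\sum_{k\le K}E\,\varepsilon_{j,k}^2\le C\big(K/B_j+\tau^2\mathcal M\big).$$
The error $\varepsilon_{F,k}$ of $y_F$ obeys the same bound with $j=n$.

Set $\mathcal E_k=\varepsilon_{F,k}+\sum_jx_{j+1}\varepsilon_{j,k}$. Since $x_{j+1}/\sqrt{B_j}\le2\eta x_j^{0.2}$, Minkowski's inequality gives
$$\sum_{k\le K}E\,\mathcal E_k^2\le C(K\eta^2+\tau^2\mathcal M).\tag{12}$$

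**Descent.** We have $\|m_k-R(\pi_k,z_k)\|\le\mathcal E_k$, and hence $\|R(\pi_k,z_{k+1})\|\le2\|m_k\|+\mathcal E_k$. In step 3, $\|\hat y-y\|\le\mathcal E_{k+1}$. Every policy $(1-\eta)\pi_k+\eta\pi'$ is among the competitors $[\pi]$ in Lemma 9.

Combine Lemma 9, Lemma 2(d) with $t=\eta$, and Lemma 2(b). Using $C\eta\|m_k\|\le\frac\tau8\|m_k\|^2+C\eta^2/\tau$, we get
$$E\,Q(\pi_{k+1},z_{k+1})\le E\Big[Q(\pi_k,z_k)-\eta\,\mathrm{Gap}(\pi_k)-\tfrac\tau8\|m_k\|^2+C(\mathcal E_k^2+\mathcal E_{k+1}^2)\Big]+\frac{C\eta^2}\tau+\delta_j.$$
The tolerances sum to at most $\sum_jK\delta_j/T_j\le CK\eta^2$. Summing over $k$, with (12) and $K\eta^2=1$, gives
$$\eta\sum_{k<K}E\,\mathrm{Gap}(\pi_k)+\tfrac\tau8\mathcal M\le\frac C\tau+C\tau^2\mathcal M.$$
Here $C$ does not depend on $\tau$. Fix $\tau$ so that $C\tau\le1/8$. For a uniformly chosen $k$, we obtain $E\,\mathrm{Gap}(\pi_k)\le C\eta$. Choosing $\eta$ proportional to $\epsilon$ completes the proof. $\square$

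## Appendix D: Proof for Theorem 5

We use the following construction from Section 4 of Arjevani et al. (2023). For every large integer $T$ and every $q\in(0,1]$, there are a dimension $d$, a random function $\Psi=\Psi_0+\frac1{10}\|\cdot\|^2$ on $\mathbb R^d$ and an unbiased gradient oracle such that:

- $\|\nabla\Psi_0\|\le23\sqrt T$, and $\nabla\Psi$ is $O(1)$-Lipschitz;
- the oracle has variance $O(1/q)$;
- for every randomized algorithm, with probability at least $1/2$, its first $(T-2)/(2q)$ queries all satisfy $\|\nabla\Psi\|\ge1/2$.

Take $q=\epsilon^2$, $T=\lfloor\epsilon^{-2}\rfloor$ and $F(\omega)=\epsilon T^{-1/2}\Psi(\sqrt T\omega)$. Let $\mathcal A$ be the ball of radius 230. Use a single training example, with $c=0$ and $g=\frac12\|\omega\|^2-\langle a,\omega\rangle$. Assumptions A, B and C hold with absolute constants.

Here $\omega_\pi=E_\pi[a]$, and (2) gives
$$\mathrm{Gap}(\pi)=\langle\nabla F(\omega_\pi),\omega_\pi\rangle+230\|\nabla F(\omega_\pi)\|.$$
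If $\|\omega\|\ge115$, then $\langle\nabla F(\omega),\omega\rangle\ge\epsilon\sqrt T\|\omega\|(\|\omega\|/5-23)\ge0$. Otherwise, $\langle\nabla F(\omega),\omega\rangle\ge-115\|\nabla F(\omega)\|$. In both cases,
$$\mathrm{Gap}(\pi)\ge115\|\nabla F(\omega_\pi)\|=115\,\epsilon\,\|\nabla\Psi(\sqrt T\omega_\pi)\|.$$
The inner problem carries no information about $\Psi$, so $\sqrt T\omega_\pi$ can be counted as one more query. For small $c_0$, any algorithm with at most $c_0\epsilon^{-4}$ calls therefore has expected gap at least $115\epsilon/4$. $\square$

## Appendix E: Proofs for the Applications

### E.1 Proof of Proposition 7

Near $z=0$, the action is $a=-A\langle x,v\rangle$, and (7) is linear. Let
$$h(s)=y^\top(sI+H)^{-1}x=\frac{s-1}{(s+1)(s+2)}.$$
Suppose $\mathrm{Re}\,s>0$ and $1+Ah(s)h(s/\beta)=0$. Then $s$ is an eigenvalue, with eigenvector $\omega=(sI+H)^{-1}x$ and $v=h(s)(sI/\beta+H)^{-1}y$. We find such a root for every $\beta$.

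If $\beta\ge4$, then $h(2)=1/12$ and $h(2/\beta)\le-2/15$. For $A>90$, the function $1+Ah(s)h(s/\beta)$ is negative at $s=2$ and equals one at $s=1$. It has a root in between. The case $\beta\le1/4$ reduces to this one by substituting $s=\beta s'$.

If $\beta\in[1/4,4]$, consider the circle $|s-3|=2.9$. It lies in the right half-plane and encloses the zeros $1$ and $\beta$ of $h(s)h(s/\beta)$. By compactness, this product is bounded away from zero on the circle, uniformly in $\beta$. For large $A$, Rouché's theorem gives a root inside. $\square$

### E.2 Proof of Theorem 8

In this proof, constants may also depend on $p$. Put $y=\nabla F(\omega_k)$ and $b=\|m_k\|+\|e_k\|$, and write $R(\pi_k,z_k)=(r,s)$, whose norm is at most $b$. With $H=\partial_{\omega^2}G(\pi_k,\omega_k)$, we have $v_k=H^{-1}(y-r)$. Hence
$$\|v_k\|\le(\|y\|+b)/\mu,\qquad\|R(\pi^\circ,z_k)\|\le C(\|y\|+b+\delta).$$
Comparing $\pi_k$ with $\pi^\circ$ in the definition of $\gamma_k$ gives
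$$\begin{aligned}\gamma_k&\ge\langle\partial_\omega G(\pi^\circ,\omega_k)+s,\,v_k\rangle+\langle R(\pi_k,z_k)-R(\pi^\circ,z_k),\,Mm_k\rangle\\&\ge\tfrac pL\|y\|^2-C(b+\delta)(\|y\|+b).\end{aligned}$$
By Young's inequality, $\|y\|^2\le C(W_k+\delta^2)$. Strong convexity of $F$ and Lemma 2(a) then give
$$f(\pi_k)-f^*\le\frac{\|\nabla F(\omega_{\pi_k})\|^2}{2\mu}\le C(W_k+\delta^2).$$
By (10), $\Phi_k\le C(W_k+\delta^2)$. Substituting into (9), for some $C_2\ge1$,
$$E\Phi_{k+1}\le(1-\eta_k/C_2)\,E\Phi_k+C(\eta_k\delta^2+\eta_k^2).$$

Take $k_0=2C_2$ and write $t=k+k_0\ge2$. The recursion becomes
$$E\Phi_{k+1}\le(1-2/t)\,E\Phi_k+C_3(\delta^2/t+1/t^2).$$
Let $C_4=\max\{C_3,k_0\Phi_0\}$. Since $(t-1)/t^2\le1/(t+1)$, induction gives $E\Phi_k\le C_4(\delta^2+1/t)$.

By (10) and Lemma 2(a), both $E[f(\pi_K)-f^*]$ and $E\|\omega_K-\omega_{\pi_K}\|^2$ are at most $C(1/K+\delta^2)$. Assumption D at $\omega_{\pi^\circ}$ gives $p\|\nabla F(\omega_{\pi^\circ})\|\le\delta$, so $f^*-\min F\le C\delta^2$. Finally, smoothness of $F$ gives
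$$F(\omega_K)-\min F\le2\big(f(\pi_K)-\min F\big)+L\|\omega_K-\omega_{\pi_K}\|^2.$$
Combining these bounds proves the theorem. $\square$
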